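# Comparison and Uniqueness for Agency Problems with Unbounded Incentives under Uncertainty and Accidents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mastrolia and Yan reduce an agency problem with accidents and volatility ambiguity to an integro-partial Hamilton–Jacobi–Bellman–Isaacs (HJBI) equation. They identify the principal's value with its unique viscosity solution by assuming a comparison principle, a localization of the controls, and finite jump activity. We show that the first two assumptions fail when the sensitivities of the contract are unrestricted. For an agent who is not risk neutral, we then prove a comparison principle in which subsolutions obey a one-sided condition on their slopes at infinity. The controls are unbounded, the jumps may have infinite activity, and the best response needs no Lipschitz regularity. It follows that the principal's value is continuous, is the unique solution satisfying the slope condition, and is the locally uniform limit of the values with bounded controls. Examples show that neither the slope condition nor risk aversion can be dropped.

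## 1 Introduction

A holding company that delegates cybersecurity to a subsidiary observes incidents and losses, but not the effort spent on preventing them. Neither party knows how strong the attacks will be. Mastrolia and Yan (2025), cited below as [MY], model this as a contracting problem with jumps and volatility ambiguity, and compute contracts from an HJBI equation. Such a computation requires the equation to determine the principal's value. This paper gives conditions on the data under which it does.

### 1.1 Incentives and the principal's equation

Following Sannikov (2008) and Cvitanić et al. (2018), a contract is described by the agent's continuation utility $Y$. The principal chooses the sensitivities $(z,u,\gamma)$ of $Y$ to the continuous noise, the accidents and the realized covariance of a project $X$. These controls are unbounded, and they set the volatility and the jump sizes of $Y$. The Hamiltonian is therefore degenerate, discontinuous and sometimes infinite. The controls also change the drift and the jump intensity through the agent's best response.

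Theorem 4.1 of [MY] provides a viscosity subsolution and a supersolution that enclose the value over elementary controls. It assumes that the supremum in the Hamiltonian can be localized for every test function and that jumps have finite activity. It also assumes stability under pasting and the existence of stochastic semisolutions. Its corollary identifies the value by assuming comparison in a polynomial-growth class.

**Main result.** Let $\Phi$ be the inverse of the agent's utility, and let $\lambda_-<\lambda_+$ be its slopes at $-\infty$ and $+\infty$. We prove comparison between any supersolution of polynomial growth and any subsolution $v$ of polynomial growth such that
$$
\sup_{t,y}\{v(t,x,y)+\lambda y\}\ \text{ grows at most polynomially in }x,\quad\text{for each }\lambda\in(\lambda_-,\lambda_+).
$$
The value satisfies this condition, and it is the only solution that does (Theorems 4.5 and 4.6). None of the five assumptions listed above is made.

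### 1.2 Comparison with the literature

- *Agency problems.* Hernández-Santibáñez and Mastrolia (2019) treat the model without jumps. They obtain comparison in a one-dimensional case with bounded domain and controls, and expect a general result to be hard. Sung et al. (2026) take comparison as a hypothesis. Huang and Touzi (2026) point out the uniqueness problem, and bypass the equation when the agent is risk neutral or both utilities are exponential. Bovo et al. (2026) obtain a unique classical solution in a model with one state variable. Qian and Qiao (2026) obtain regularity after adding noise and bounding the controls.
- *Viscosity solutions.* The nonlocal maximum principles of Jakobsen and Karlsen (2006) and Barles and Imbert (2008) need bounds on small jumps that are uniform in the control, and these fail here. Bokanowski et al. (2016) prove comparison for a diffusion with an unbounded martingale control, which does not act on the original state.

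Our contributions are the following.

1. We prove comparison for the principal's equation with unbounded controls and state-dependent coefficients, and we identify the value. We know of no such result even without jumps or ambiguity. The main new step is to answer a large control of the subsolution with a *different* control, whose jump payments are truncated. The slope condition and risk aversion pay for the resulting change in the agent's action.
2. We show that polynomial growth alone is insufficient and that the slope condition is needed on the whole interval (Section 4.5).

Several tools are borrowed. Stochastic Perron's method is that of Bayraktar and Sîrbu (2013) and Sîrbu (2014), with jumps handled as in Bayraktar and Li (2016) and [MY]. Mixing with a strict supersolution goes back to Ishii and Lions (1990). A nonlinear change of unknown is used as in Kobylanski (2000). Lemma B.1 is close in spirit to the test-function construction of Della Corte et al. (2024).

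As in Theorem 4.1 of [MY], the value studied here is that of the reduced problem over elementary contracts. We do not prove that this reduction is without loss. With unbounded controls we do not cover state-dependent discounting, and we need the structural conditions of Assumption 4.2.

Section 2 presents the model and Section 3 the agent's best response. Section 4 contains the main results, and Section 5 gives a cyber risk example. The longer proofs are in the appendices.

## 2 The model and the max-min problem

### 2.1 Weak formulation

Fix $T>0$, compact metric spaces $A$ and $H$, and a $\sigma$-finite measure $\nu$ on a Euclidean Borel set $E$. A filtered space $(\Omega,\mathbb F,\mathbb P^0)$ satisfying the usual conditions carries a $d$-dimensional Brownian motion $W$ and a compensated Poisson measure $\tilde\mu$ with intensity $\nu(de)dt$. Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\mathcal U=L^2(\nu)\cap L^\infty(\nu)$, with norm $\|\cdot\|_2+\|\cdot\|_\infty$.

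**Assumption 2.1 (Data).**

1. The functions $b_0(t,x)\in\mathbb R^n$, $\sigma(t,x,h)\in\mathbb R^{n\times d}$ and $\beta(t,x,\cdot)\in L^2(\nu;\mathbb R^n)$ are continuous, and uniformly Lipschitz in $x$. Moreover $|\beta(t,x,e)|\le\rho(e)\langle x\rangle$, where $\rho\in L^m(\nu)$ for every finite $m\ge2$.
2. The functions $\theta\in\mathbb R^d$ and $\kappa-1\in\mathcal U$ of $(t,x,a,h)$ are bounded and continuous, and $\kappa\ge\underline\kappa>0$. Both $\beta$ and $\kappa$ are jointly measurable.
3. The rate $k(t,x)$ is bounded and continuous. The costs $C^A,C^P$, which depend on $(t,x,a,h)$, and the payoffs $F^A(x),F^P(x)$ are continuous with polynomial growth. The utility $U^A$ is an increasing concave bijection of $\mathbb R$, and its inverse $\Phi$ has polynomial growth.
4. With $\Sigma=\sigma\sigma^\top$, the class $[h]=\{h':\Sigma(t,x,h')=\Sigma(t,x,h)\}$ does not depend on $(t,x)$.

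Nature chooses a predictable $H$-valued process $\eta$, and the project solves
$$
dX_s=b_0(s,X_s)ds+\sigma(s,X_s,\eta_s)dW_s+\int_E\beta(s,X_{s-},e)\tilde\mu(ds,de).\tag{2.1}
$$
A predictable $A$-valued effort $\alpha$ induces the probability $\mathbb P^{\alpha,\eta}$ whose density is the Doléans–Dade exponential of $\int\theta\cdot dW+\iint(\kappa-1)d\tilde\mu$. This martingale has a bounded predictable bracket, so its exponential is a true martingale. Under $\mathbb P^{\alpha,\eta}$ the jump intensity is $\kappa\nu$, and $X$ has drift
$$
b=b_0+\sigma\theta+\int_E\beta(\kappa-1)d\nu .
$$
For $b_0=0$ this is the form of drift required in Definition 2.2 of [MY].

### 2.2 The bilevel problem

Let $\mathcal K_s=\exp(-\int_0^sk)$. Given a payment $\xi$, the agent solves
$$
\sup_\alpha\inf_\eta\mathbb E^{\alpha,\eta}\Big[\mathcal K_T\big(U^A(\xi)+F^A(X_T)\big)-\int_0^T\mathcal K_sC^Ads\Big].
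$$
The principal maximizes the worst-case expectation of $F^P(X_T)-\xi-\int_0^TC^Pds$ under the agent's response, and must leave him at least $R_0$. In the reduced problem, $\xi=\Phi(Y_T-F^A(X_T))$. Her terminal payoff is then
$$
g(x,y)=F^P(x)-\Phi(y-F^A(x)).
$$

## 3 The agent's driver and best response

For $z\in\mathbb R^n$ and $u\in\mathcal U$, and omitting $(t,x,z,u)$ from the notation, set
$$
G(a,h)=-C^A+z\cdot\sigma\theta+\int_Eu(\kappa-1)d\nu,\qquad G^*(h)=\max_{a\in A}\min_{h'\in[h]}G(a,h').
$$
This is the driver of [MY] without its term $-ky$. We index jump payments by the mark, which amounts to indexing them by the jump size when $\beta$ is injective in $e$. Fix a maximizer $\hat a(t,x,z,u,h)$ that is Borel in $(t,x,h)$ and depends on $h$ only through $[h]$.

For a symmetric matrix $\gamma\in\mathbb S^n$, the nondecreasing part of the contract has rate
$$
\dot K(\gamma,h)=\sup_{h'\in H}\Big\{G^*(h)-G^*(h')+\tfrac12\mathrm{Tr}\big[(\Sigma(h)-\Sigma(h'))\gamma\big]\Big\}\ge0.\tag{3.1}
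$$
We also allow a symbol $\gamma=\circ$, with $|\circ|=0$, for the choice $\dot K\equiv0$.

A *control* is a triple $c=(z,u,\gamma)$, with $|c|=|z|+\|u\|_{\mathcal U}+|\gamma|$. The principal uses a nonempty set $\mathcal C$ of controls. With $\omega(j)=|j|^2\wedge|j|$, define the agent's rent $r$ and the sizes $N_0,N$ by
$$
r=G(\hat a,h)-G^*(h)+\dot K(\gamma,h)\ge0,\qquad N_0(c)=1+|z|^2+\int_E\omega(u)d\nu,\qquad N=N_0+r .
$$
Splitting at $|u|=1$ gives, for any measurable $u$,
$$
\int_E|u\,\xi|\,d\nu\le\Big(1+\int_E\omega(u)d\nu\Big)\|\xi\|_{\mathcal U},\qquad\xi\in\mathcal U.\tag{3.2}
$$
Hence, for $|x|\le R$ and $N_0(c)\le R$, the functions $G$ are bounded and equicontinuous in $(t,x,a,h)$, and the functions $G^*$ are equicontinuous in $(t,x)$.

**Assumption 3.1 (Best response).** For each $R$, the maps $(t,x)\mapsto\hat a(t,x,z,u,h)$, with $h\in H$, $c\in\mathcal C$ and $N_0(c)\le R$, are equicontinuous on $\{|x|\le R\}$.

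No uniformity in $R$ is required.

**Lemma 3.2.** *Assumption 3.1 holds in each of the following cases.*

(a) *$A$ is a convex subset of a Euclidean space, $\theta$ and $\kappa$ are affine in $a$, and $C^A$ is strictly convex in $a$.*

(b) *The maximizer is always unique, $h\mapsto[h]$ is Hausdorff continuous, and $\kappa-1$ takes values in a finite-dimensional subspace of $\mathcal U$.*

*Proof.* (a) Let $\underline G(a)=\min_{h'\in[h]}G(a,h')$. By compactness, for each $\epsilon>0$ there is $\delta>0$ such that
$$\underline G\big(\tfrac{a+a'}2\big)\ge\tfrac12\underline G(a)+\tfrac12\underline G(a')+\delta\qquad\text{if }|a-a'|\ge\epsilon,\ |x|\le R.$$
Thus $\underline G(a)\le\underline G(\hat a)-2\delta$ when $|a-\hat a|\ge\epsilon$. Equicontinuity of $\underline G$ in $(t,x)$ gives the claim.

(b) Here $G$ depends on $u$ through finitely many integrals, which are bounded by (3.2). By Berge's theorem, $\hat a$ is a continuous function of these integrals and of $(t,x,z,h)$. It is therefore uniformly continuous on bounded sets. ∎

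Assumptions 2.1 and 3.1 are in force from now on.

## 4 Perron's method and viscosity characterization

Write $p=(x,y)$, $P=(t,p)$ and $\mathcal O=[0,T]\times\mathbb R^{n+1}$. Under controls $(Z,U,\Gamma)$ the continuation utility solves
$$
dY_s=\big[kY_s-G^*(\eta_s)+\dot K(\Gamma_s,\eta_s)\big]ds+Z_s\cdot\sigma\,dW_s+\int_EU_s(e)\tilde\mu(ds,de).\tag{4.1}
$$
When the agent plays $\hat a$, the drift of $Y$ is $kY+C^A+r$.

### 4.1 The integro-HJBI equation

A *test function* is a $C^{1,2}$ function on $\mathcal O$ that has polynomial growth together with its derivatives. We write $D$ for the gradient in $p$, and put
$$
\Delta\phi(P;j)=\phi(t,p+j)-\phi(P),\qquad\mathcal R\phi(P;j)=\Delta\phi(P;j)-D\phi(P)\cdot j.
$$
Let $\mathsf S=\binom{\sigma}{z^\top\sigma}$ and $j=(\beta,u)$. With all coefficients evaluated at $a=\hat a$, set
$$
\mathcal L^{c,h}\phi=b\cdot D_x\phi+(ky+C^A+r)\partial_y\phi+\tfrac12\mathrm{Tr}(\mathsf S\mathsf S^\top D^2\phi)+\int_E\mathcal R\phi(P;j)\,\kappa\,d\nu .
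$$
The principal's equation is
$$
-\partial_tv-\mathcal Q[v]=0,\quad v(T,\cdot)=g,\qquad\mathcal Q[\phi]=\sup_{c\in\mathcal C}\inf_{h\in H}\{\mathcal L^{c,h}\phi-C^P\}.\tag{4.2}
$$
With unrestricted $z$, $u$ and $\gamma\in\mathbb S^n$, this is the equation of [MY, Section 4.1].

Since $\mathcal Q$ may be discontinuous, subsolutions are defined as usual through its upper envelope
$$
\overline{\mathcal Q}[\phi](P)=\lim_{\epsilon\downarrow0}\ \sup\big\{\mathcal Q[\phi+\ell](P'):|P'-P|\le\epsilon,\ \|\ell\|\le\epsilon\big\}.
$$
Here $\ell$ is a test function, and $\|\ell\|$ is the supremum norm of $(\ell,\partial_t\ell,D\ell,D^2\ell)$. We say that $\phi$ *touches $v$ from above at $P$* if $\phi\ge v$ on $\mathcal O$ with equality at $P$. Touching from below is symmetric.

**Definition 4.1.** A *subsolution* is an upper semicontinuous function of polynomial growth on $\mathcal O$ such that $\partial_t\phi+\overline{\mathcal Q}[\phi]\ge0$ wherever a test function $\phi$ touches it from above with $t<T$. A *supersolution* is a lower semicontinuous function of polynomial growth such that $\partial_t\phi+\mathcal Q[\phi]\le0$ wherever $\phi$ touches it from below with $t<T$. A *solution* is both, and equals $g$ at $T$.

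As $\overline{\mathcal Q}\ge\mathcal Q$, our comparison results also apply to subsolutions defined with $\mathcal Q$.

### 4.2 Elementary contracts and standing assumptions

A *stopping rule* is a stopping time of the raw filtration on the Skorokhod space $D([t,T];\mathbb R^{n+1})$. An *elementary contract* $\mathbf c$ starting at a rule $\tau$ consists of rules $\tau=\tau_0\le\dots\le\tau_J=T$ and path functionals $c_1,\dots,c_J$. Each $c_i$ takes finitely many values in $\mathcal C$, is measurable at $\tau_{i-1}$, and is used on $(\tau_{i-1},\tau_i]$.

For $\mathbf c$ starting at $t$ and any $\eta$, equations (2.1) and (4.1) are solved uniquely, one interval at a time. Let $\Xi=(X,Y)$ be the solution with $\Xi_t=p$. Let $\mathbb E^{\mathbf c,\eta}$ be the expectation when the agent plays $\hat a$. The principal's value is
$$
V(t,p)=V_{\mathcal C}(t,p)=\sup_{\mathbf c}\inf_\eta\mathbb E^{\mathbf c,\eta}\Big[g(\Xi_T)-\int_t^TC^Pds\Big],\qquad V_0^P=\sup_{y\ge R_0}V(0,x_0,y).
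$$

The main results concern the following setting.

**Assumption 4.2 (Unrestricted sensitivities).**

1. The range of $\Sigma(t,x,h)$ is a fixed subspace $\mathsf R\ne\{0\}$, and $\mathcal C=\mathsf R\times\mathcal U\times\mathbb G$ with $\emptyset\ne\mathbb G\subset\mathbb S^n\cup\{\circ\}$.
2. $k\equiv0$, $\Phi$ is not affine, and $\Phi(2y)\le C\Phi(y)$ for all large $y$.
3. For all $R,\epsilon>0$ there is $\delta>0$ with the following property. If $|x|,|x'|,N_0(z,u,\gamma)\le R$ and $|t-t'|+|x-x'|\le\delta$, then some $\gamma'\in\mathbb G$ satisfies
$$\dot K(t',x',z,u,\gamma',h)\le\dot K(t,x,z,u,\gamma,h)+\epsilon\quad\text{for all }h\in H.$$

Taking $z\in\mathsf R$ loses nothing, because only $\sigma^\top z$ matters. A deterministic discount rate can be removed beforehand by dividing the agent's criterion by $\mathcal K_T$. We fix $\gamma_0\in\mathbb G$ and put $c_0=(0,0,\gamma_0)$.

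**Lemma 4.3.** *Assumption 4.2(3) holds in each of the following cases.*

(a) *$\circ\in\mathbb G$, or $\mathbb G$ is bounded.*

(b) *$\mathbb G=\mathbb S^n$, and the space of functions $h\mapsto\mathrm{Tr}(\Sigma(t,x,h)\gamma)+\mathrm{const}$ does not depend on $(t,x)$. This holds if $\sigma=S(t,x)\sigma_0(h)$ with $S$ invertible.*

(c) *$n=1$, $\mathbb G=\mathbb R$, and $\Sigma$ is injective in $h$.*

*Proof.* Recall that $G^*$ is equicontinuous in $(t,x)$. In (a), take $\gamma'=\circ$ or $\gamma'=\gamma$. In (b), choose $\gamma'$ giving the same function of $h$ up to a constant.

In (c), compactness gives $L$ with $|G^*(h)-G^*(h')|\le\frac\epsilon2+\frac L2|\Sigma(h)-\Sigma(h')|$. Truncate $\gamma$ to $[-L,L]$. Each term of the supremum in (3.1) either does not increase or ends up at most $\epsilon/2$. So $\dot K$ increases by at most $\epsilon/2$, and the bounded case applies. ∎

In particular, condition (3) is automatic whenever the principal may choose $K\equiv0$.

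### 4.3 Bounded controls

The following intermediate result does not use Assumption 4.2. It is proved in Appendix C.

**Proposition 4.4.** *Suppose $\sup_{\mathcal C}|c|<\infty$. If $v$ is a subsolution, $w$ is a supersolution and $v(T,\cdot)\le w(T,\cdot)$, then $v\le w$. The value $V_{\mathcal C}$ is continuous and is the unique solution of (4.2).*

### 4.4 Comparison and identification

Let $\lambda_\pm=\lim_{y\to\pm\infty}\Phi(y)/y$ and $\Lambda=(\lambda_-,\lambda_+)$. Since $\Phi$ is convex, increasing and not affine, $0\le\lambda_-<\lambda_+\le\infty$. The convex conjugate $\Phi^*$ is finite and continuous on $\Lambda$, and
$$
\Phi(y)=\sup_{\lambda\in\Lambda}\{\lambda y-\Phi^*(\lambda)\}.\tag{4.3}
$$
A function $v$ satisfies the *slope condition* if for every $\lambda\in\Lambda$ there are $C,m$ such that
$$
v(t,x,y)+\lambda y\le C\langle x\rangle^m\quad\text{on }\mathcal O.\tag{S}
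$$
The left side is the sum of the two parties' payoffs, with weight $\lambda$ on the agent.

**Theorem 4.5 (Comparison).** *Let Assumption 4.2 hold. Let $v$ be a subsolution satisfying* (S)*, and let $w$ be a supersolution. If $v(T,\cdot)\le g\le w(T,\cdot)$, then $v\le w$ on $\mathcal O$.*

The proof is in Appendix D.

**Theorem 4.6 (Identification).** *Let Assumption 4.2 hold. Then $V$ is continuous, and it is the unique solution of (4.2) satisfying* (S)*. It is concave and nonincreasing in $y$, so that $V_0^P=V(0,x_0,R_0)$. The values $V_i$ for the control sets $\{c\in\mathcal C:|c|\le i\}$ increase to $V$ locally uniformly.*

*Proof.* Each elementary contract uses finitely many controls, so $V=\sup_iV_i$. By Proposition 4.4, $V$ is lower semicontinuous and has a polynomial lower bound. Let $V^*$ be its upper semicontinuous envelope.

**Step 1. Upper bounds.** Let $\lambda\in\Lambda$, and let $\phi(x)$ be a polynomial with $\phi\ge F^P+\lambda F^A$. Since $r\ge0$, we have $\mathcal L^{c,h}(-\lambda y)\le\lambda|C^A|$. For a large enough Lyapunov function $\mathsf L(t,x)$ from Lemma A.1(a), Itô's formula gives
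$$
V\le\Phi^*(\lambda)-\lambda y+\phi(x)+(T-t)\mathsf L(t,x).
$$
Thus $V^*$ has polynomial growth and satisfies (S). We can take $\phi$ arbitrarily close to $F^P+\lambda F^A$ at any given point. By (4.3), $V^*(T,\cdot)\le g$.

**Step 2. $V$ is a supersolution.** Let $\phi$ touch $V$ from below at $P_0$, with $t_0<T$. Put $\phi_\epsilon=\phi-\epsilon|P-P_0|^{2m}$. For large $m$, the function $V_i-\phi_\epsilon$ has a nonpositive global minimum at some $P_i$, and the sequence $(P_i)$ is bounded. By monotonicity in $i$, each limit point satisfies $V\le\phi_\epsilon$. Hence $P_i\to P_0$.

For fixed $c$ and large $i$, we have $\partial_t\phi_\epsilon+\inf_h\{\mathcal L^{c,h}\phi_\epsilon-C^P\}\le0$ at $P_i$. Let $i\to\infty$ and then $\epsilon\to0$, using Lemma A.1(c). Finally take the supremum over $c$.

**Step 3. $V^*$ is a subsolution.** Let $\phi$ touch $V^*$ from above at $P_0$, with $t_0<T$. Put $\ell=\epsilon|P-P_0|^2/\langle P-P_0\rangle^2$. Then $V_i-\phi-\ell\le-\ell$, and the supremum of the left side tends to $0$. For large $i$ it is therefore attained, at points $P_i\to P_0$. At these points $\partial_t(\phi+\ell)+\mathcal Q[\phi+\ell]\ge0$. Letting $i\to\infty$ and $\epsilon\to0$ gives $\partial_t\phi+\overline{\mathcal Q}[\phi]\ge0$ at $P_0$.

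**Step 4. Conclusion.** Theorem 4.5 gives $V^*\le V$, as well as uniqueness. Dini's theorem gives locally uniform convergence. Concavity and monotonicity follow from Step 3 of Appendix D. ∎

**Remark 4.7.** If the sensitivities may react instantly to the realized covariance, the natural operator is $\inf_{[h]}\sup_c\inf_{h'\in[h]}\{\mathcal L^{c,h'}\phi-C^P\}$. Theorem 4.5 holds for it as well. The only change is in Step 2 of Proposition B.2, where the supersolution selects the class $[h]$ before the subsolution selects its control.

### 4.5 The role of the hypotheses

**Proposition 4.8.** *Let Assumption 4.2 hold.*

(a) *If $\partial_{yy}\phi(P)>0$, then $\mathcal Q[\phi](P)=+\infty$. So the controls cannot be localized for all test functions.*

(b) *There is a continuous subsolution $v$ with $v(T,\cdot)=g$ that exceeds $V$ somewhere. It is a subsolution even with $\mathcal Q$ in place of $\overline{\mathcal Q}$. So comparison fails in the class of growth $\langle p\rangle^m$ for every large $m$.*

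*Proof.* (a) Take $c=(z,0,\gamma_0)$. The term $\frac12|\sigma^\top z|^2\partial_{yy}\phi$ grows quadratically in $z\in\mathsf R$, uniformly in $h$. All other terms are $O(1+|z|)$.

(b) Let $v=\max\{V_{\{c_0\}},\langle y\rangle-(T-t)^{-1}\}$, with $v(T,\cdot)=g$. A test function touching $v$ from above either touches $V_{\{c_0\}}$ or has $\partial_{yy}\phi>0$. In both cases the subsolution inequality holds. For $t<T$ and $y\to+\infty$, we have $v\to+\infty$, whereas $V\to-\infty$ by (S). ∎

**Example 4.9 (Non-uniqueness).** Take $n=d=1$, $\sigma=1$ and $\nu=0$. Let $A$ and $H$ be singletons, and let all drifts, costs, rates and payoffs $F^A,F^P$ vanish. Then $\mathcal L^{c,h}\phi=\frac12(1,z)D^2\phi\,(1,z)^\top$ and $V=-\Phi(y)$.

*The slope condition cannot be restricted to a compact interval $I_0\subset\Lambda$.* Let $(I_t)_{t<T}$ be compact intervals that increase continuously from $I_0$ and exhaust $\Lambda$. Set
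$$
v(t,y)=\min_{\lambda\in I_t}\{\Phi^*(\lambda)-\lambda y\},\qquad v(T,\cdot)=-\Phi .
$$
By Dini's theorem $v$ is continuous. It satisfies (S) for $\lambda\in I_0$, and it differs from $V$. It is concave in $y$ and nonincreasing in $t$, so it is a supersolution.

Where $v=-\Phi$, a test function from above also touches the subsolution $V$. Elsewhere the minimizer is a unique endpoint of $I_t$, so $v$ is locally affine in $y$. Then $\partial_{yy}\phi\ge0$, and $\overline{\mathcal Q}[\phi]=+\infty$. Hence $v$ is a second solution.

*Risk aversion cannot be dropped.* If $\Phi(y)=y$, the same reasoning shows that $-y+s(T-t)$ is a solution in the sense of Definition 4.1 for every $s\ge0$.

## 5 Application to cyber risk

Let $X^1$ be the log-value of the subsidiary's portfolio, and let $I=(1+e^{-X^2})^{-1}$ be the fraction of infected devices. Protection is $a\in[0,1]$, and the attack level $h$ lies in a compact interval of $(0,\infty)$. Take $b_0$ Lipschitz and
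$$
\sigma=\mathrm{diag}\big((1+I)(1+h),\,h\big),\qquad\sigma\theta=(0,h-a)^\top,\qquad C^A=\tfrac12a^2+I.
$$
External and internal losses $s>0$ each have Lévy measure $s^{-1-\alpha_0}e^{-s}ds$, with $0\le\alpha_0<2$, and $\beta=(-s,0)^\top$. Their intensities are multiplied by $1+h(1\wedge s)$ and $1+I(1-a)(1\wedge s)$ respectively. Finally take $k=0$ and $\Phi(y)=y+(y^+)^2/4$, with $C^P,F^A,F^P$ as in Assumption 2.1.

Lemmas 3.2(a) and 4.3(b) apply, and $\Lambda=(1,\infty)$. Theorem 4.6 identifies the value with $z$, $u$ and $\gamma$ all unrestricted, although the losses have infinite activity. It also justifies computing this value on increasing bounded sets of controls.

The SIR example of [MY] is not covered, because its effort drift lies outside the range of its volatility matrix.

## Appendix A. Notation and elementary estimates

Constants $C$ and exponents $m\ge2$ may change from line to line. Set
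$$
\mathcal A^{c,h}=\partial_t+\mathcal L^{c,h},\qquad\mathcal E^{c,h}[\phi]=|\mathsf S^\top D\phi|^2+\int_E\omega(\Delta\phi(P;j))\,d\nu .
$$
Note that $\omega(j+j')\le4\omega(j)+4\omega(j')$. If $f:\mathbb R\to\mathbb R$ is smooth with $f''>0$, then for $y$ in a compact set there is $\zeta>0$ such that
$$
f(y+s)-f(y)-f'(y)s\ge\zeta\,\omega(s),\qquad s\in\mathbb R.\tag{A.1}
$$
Standard estimates give $\mathbb E^{\mathbf c,\eta}\sup_s\langle X_s\rangle^m\le C\langle x\rangle^m$, uniformly in the controls. For each elementary contract, $\sup_s|Y_s|$ also has all moments. So the local martingales in Itô's formula for test functions are martingales.

**Lemma A.1.**

(a) *Every function of $x$ with polynomial growth is dominated by a "Lyapunov function" $\mathsf L=Ce^{K(T-t)}\langle x\rangle^m$ with $\mathcal A^{c,h}\mathsf L\le-\mathsf L$ for all $(c,h)$. If $\mathcal C$ is bounded, the same holds for functions of $p$, with $\mathsf L=Ce^{K(T-t)}(\langle x\rangle^{mm_0}+\langle y\rangle^m)$ for a suitable $m_0$.*

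(b) *On compact sets, $|\mathcal L^{c,h}\ell|\le C\|\ell\|N$.*

(c) *If $\mathcal C$ is bounded and $\phi$ is a test function, the functions $\mathcal L^{c,h}\phi-C^P$ are bounded and equicontinuous on compact sets. In particular $\overline{\mathcal Q}=\mathcal Q$.*

(d) *Let Assumption 4.2 hold, and let $\Psi(y)=\lambda y+\epsilon\langle y\rangle$ with $0<\epsilon<\lambda$. On each compact set there is $\zeta>0$ such that $\mathcal L^{c,h}\Psi\ge\zeta(N-1)-2\lambda|C^A|$.*

*Proof.* (a) We have $|b|+|\sigma|\le C\langle x\rangle$ and $|\mathcal R\langle x\rangle^m|\le C\langle x\rangle^m(\rho^2+\rho^m)$. So $\mathcal L^{c,h}\langle x\rangle^m\le C\langle x\rangle^m$, and we take $K$ large. For bounded $\mathcal C$, choose $m_0\ge2$ with $|C^A|+r\le C\langle x\rangle^{m_0}$. Young's inequality then gives $\mathcal L^{c,h}\langle y\rangle^m\le C(\langle x\rangle^{mm_0}+\langle y\rangle^m)$.

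(b) Use $|\mathcal R\ell(P;j)|\le C\|\ell\|\omega(j)$.

(c) By Assumption 3.1 all coefficients are equicontinuous, with $\beta$ in $L^2(\nu)$ and $\kappa-1$ in $\mathcal U$. In the integral, $|\mathcal R\phi|\le C(1+\rho^m)(\rho^2+u^2)$ and $u$ is uniformly bounded. So the part over $\{\rho>M\}$ is uniformly small for large $M$. On $\{\rho\le M\}$ the jumps are bounded in $L^2\cap L^\infty$. We conclude by Taylor's formula and the local uniform continuity of $D^2\phi$. The last assertion follows with (b).

(d) Use $\lambda-\epsilon\le\Psi'\le2\lambda$, $r\ge0$, $\kappa\ge\underline\kappa$ and (A.1). Also, $\Sigma$ is uniformly positive definite on $\mathsf R$ over compact sets. ∎

## Appendix B. A maximum principle

Let $\tilde v$ and $-\tilde w$ be upper semicontinuous on $\mathcal O$ with polynomial growth. We use the condition
$$
\tilde v(P_1)-\tilde w(P_2)\to-\infty\quad\text{as }|p_1|+|p_2|\to\infty\text{ with }|y_1-y_2|\le5,\text{ uniformly in }t_1,t_2.\tag{H1}
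$$
Let $v^\sharp(p)$ be the supremum of $\tilde v$ over $[0,T]\times\{p':|p'-p|\le1\}$. Let $w^\flat(p)$ be the infimum of $\tilde w$ over the same set.

**Lemma B.1.** *Assume* (H1)*, and let $\varphi$ be a nonnegative quadratic form. Suppose that $(\bar t,\bar p_1,\bar p_2)$ maximizes*
$$\tilde v(t,p_1)-\tilde w(t,p_2)-\varphi(p_1-p_2)\quad\text{over }\{|y_1-y_2|\le3\},\tag{B.1}$$
*and that $|\bar y_1-\bar y_2|<1$. Put $\pi=D\varphi(\bar p_1-\bar p_2)$ and let $\iota\in(0,1)$. There are test functions with*
$$\tilde v\le f_1\le v^\sharp+1,\qquad w^\flat-1\le f_2\le\tilde w,\tag{B.2}$$
*which touch $\tilde v$ at a point $P_0$ and $\tilde w$ at a point $P_2$, such that the following hold for all $P_1$ near $P_0$.*

(a) *The quantities $|P_i-(\bar t,\bar p_i)|$, $|Df_i(P_i)-\pi|$ for $i=1,2$, and $|\partial_tf_1(P_1)-\partial_tf_2(P_2)|$ are at most $\iota$.*

(b) *If the $y$-components of $j_1,j_2\in\mathbb R^{n+1}$ differ by at most $1$, then*
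$$\mathcal Rf_1(P_1;j_1)-\mathcal Rf_2(P_2;j_2)\le\varphi(j_1-j_2)+\iota\,\omega(j_1)+\iota\,\omega(j_2).$$

*Proof.* Let $\Theta^*$ be the maximum in (B.1). By (H1), choose $L\ge|\bar p_1|+|\bar p_2|+2$ such that
$$
v^\sharp(p_1)-w^\flat(p_2)\le\Theta^*-3\quad\text{if }|p_1|\vee|p_2|\ge L-1,\ |y_1-y_2|\le3.\tag{B.3}
$$
Put $s=\iota/(6L)$.

**Step 1. Regularization.** For $P\in\mathbb R^{n+2}$ and $\lambda>0$, set
$$
v_\lambda(P)=\max_Q\{\tilde v(Q)-|P-Q|^2/\lambda\},\qquad w_\lambda(P)=\min_Q\{\tilde w(Q)+|P-Q|^2/\lambda\},
$$
where $Q$ ranges over $[0,T]\times\{|p|\le L+1\}$. Consider the semiconvex function
$$
\Theta_\lambda=v_\lambda(t,p_1)-w_\lambda(t,p_2)-\varphi(p_1-p_2)-s|(t,p_1,p_2)-(\bar t,\bar p_1,\bar p_2)|^2
$$
on $\mathsf D=\{-1\le t\le T+1,\ |p_i|\le L+1,\ |y_1-y_2|\le3\}$. Let $\mathsf K_\lambda$ be the set of points where $\Theta_\lambda$ plus some linear function of norm at most $\lambda$ attains its maximum over $\mathsf D$.

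On $\mathsf K_\lambda$ we have $\Theta_\lambda\ge\Theta^*-C\lambda$. By semicontinuity, $\mathsf K_\lambda$ therefore shrinks to $(\bar t,\bar p_1,\bar p_2)$ as $\lambda\to0$. For the same reason, the two optimal penalties $|P-Q|^2/\lambda$ tend to $0$ uniformly on $\mathsf K_\lambda$.

For small $\lambda$ the set $\mathsf K_\lambda$ is interior to $\mathsf D$. By semiconvexity, the gradient of $\Theta_\lambda$ exists and is Lipschitz on $\mathsf K_\lambda$, and it maps $\mathsf K_\lambda$ onto a ball. Thus $\mathsf K_\lambda$ has positive measure; this is Jensen's lemma. By Alexandrov's theorem, a semiconvex function has a second-order Taylor expansion almost everywhere (see Crandall et al., 1992, Appendix). So we can choose $(t^*,p_1^*,p_2^*)\in\mathsf K_\lambda$ such that $v_\lambda$ and $w_\lambda$ have such expansions at $P_1^*=(t^*,p_1^*)$ and $P_2^*=(t^*,p_2^*)$ respectively.

**Step 2. Test functions.** There is a smooth $\hat v$ with
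$$0\le\hat v-v_\lambda\le s(|P-P_1^*|^2\wedge1).$$
Indeed, near $P_1^*$ take the Taylor polynomial plus $\frac s2|P-P_1^*|^2$. Elsewhere take a close enough uniform approximation from above, and join the two by a cutoff.

Next, mollify at scale $1/2$ the analogue of $v^\sharp$ with radius $1/2$. This gives a test function $\bar v(p)$ with $\tilde v\le\bar v\le v^\sharp$.

Let $P_0$ attain the maximum defining $v_\lambda(P_1^*)$. Let $\vartheta(p)$ be a smooth cutoff, equal to $1$ for $|p|\le L$ and to $0$ for $|p|\ge L+1$. Define
$$
f_1(P)=\vartheta(p)\big[\hat v(P-P_0+P_1^*)+|P_0-P_1^*|^2/\lambda\big]+(1-\vartheta(p))\bar v(p).
$$
By the definition of $v_\lambda$, $f_1$ touches $\tilde v$ from above at $P_0$. For small $\lambda$, the maximizers defining $v_\lambda(P-P_0+P_1^*)$ lie within distance $1$ of $P$ when $|p|\le L+1$. So $f_1\le v^\sharp+1$. Define $f_2$ and $P_2$ symmetrically.

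Take $\lambda$ small and $P_1$ near $P_0$. The first-order conditions on $\mathsf K_\lambda$ give (a), even with $s$ in place of $\iota$. We also have
$$f_1(P_1)-f_2(P_2)\ge\Theta^*+\varphi(\bar p_1-\bar p_2)-1.\tag{B.4}$$

**Step 3. Proof of (b).** Suppose first that $|p_0+j_1|\le L$ and $|p_2+j_2|\le L$. Then $(t^*,p_1^*+j_1,p_2^*+j_2)\in\mathsf D$, and maximality gives
$$
\mathcal Rv_\lambda(P_1^*;j_1)-\mathcal Rw_\lambda(P_2^*;j_2)\le\varphi(j_1-j_2)+s(|j_1|^2+|j_2|^2).
$$
Passing to $f_1$ at $P_0$ and $f_2$ at $P_2$ adds at most $s(|j_1|^2+|j_2|^2)$. Moving $P_0$ to a close enough $P_1$ adds at most $s|j_1|^2$, by local uniform continuity of $D^2f_1$. Since $|j_i|^2\le2L\,\omega(j_i)$, (b) follows.

Otherwise $|j_1|\vee|j_2|\ge1$, and (B.3) applies to $p_1+j_1$ and $p_2+j_2$. By (B.2) and (B.4), the left side of (b) is at most
$$
-\varphi(\bar p_1-\bar p_2)-\pi\cdot(j_1-j_2)+s(|j_1|+|j_2|).
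$$
Now use $\varphi(\bar p_1-\bar p_2+j_1-j_2)\ge0$ and $|j_1|+|j_2|\le2\omega(j_1)+2\omega(j_2)$. ∎

For $0<\varsigma\le1/6$, let $\chi(s)=(1-2\varsigma)s-\varsigma^2\langle s\rangle$. Then $1-3\varsigma\le\chi'\le1$ and $\chi''<0$.

**Proposition B.2.** *Let $v$ be a subsolution, $w$ a supersolution and $\psi$ a test function. Put*
$$\tilde v=v-\psi,\qquad\tilde w=\chi(w)+\psi.$$
*Assume* (H1) *and the following.*

(H2) *On each compact set there is $\zeta_0>0$ such that, for all $(c,h)$,*
$$\mathcal A^{c,h}\psi\le-\zeta_0N-3\varsigma|C^P|,\qquad\mathcal E^{c,h}[\psi]\le N/\zeta_0.$$

(H3) *Either $\mathcal C$ is bounded, or Assumption 4.2 holds and there is an interval $I\subset(0,\infty)$, closed in $\mathbb R$, with two properties. First, $-\partial_yf\in I$ wherever a test function $f$ touches $\tilde w$ from below with $t<T$. Second, $\tilde v$ satisfies the bound* (S) *for all $\lambda$ in an open interval containing $I$.*

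*If $\tilde v\le\tilde w$ at time $T$, then $\tilde v\le\tilde w$ on $\mathcal O$.*

*Proof.* Suppose that $\max(\tilde v-\tilde w)>0$.

**Step 1. Doubling.** For $0<\epsilon\le\delta$, let $\varphi(p)=|x|^2/\epsilon+y^2/\delta$. By (H1), (B.1) has maximizers, and they lie in a compact set independent of $\epsilon$ and $\delta$. The usual penalization argument (Crandall et al., 1992, Section 3) gives two facts.

- As $\delta\to0$, $\varphi(\bar p_1-\bar p_2)\to0$ uniformly in $\epsilon\le\delta$, and the limit points maximize $\tilde v-\tilde w$. So $\bar t<T$ and $|\bar y_1-\bar y_2|<1$ for small $\delta$.
- For fixed $\delta$, $|\bar x_1-\bar x_2|^2/\epsilon\to0$ as $\epsilon\to0$. So $|\pi_x||\bar x_1-\bar x_2|\to0$, while $|\pi_y|\le2/\delta$.

Apply Lemma B.1 with $\iota$ small.

**Step 2. A lower bound.** The function $f_1+\psi$ touches $v$ from above at $P_0$. So there are $P_1$ as near $P_0$ as we wish, $\ell$ with $\|\ell\|\le\iota$, and $c_1=(z,u_1,\gamma_1)\in\mathcal C$ such that, at $P_1$ and for every $h$,
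$$\mathcal A^{c_1,h}(f_1+\psi)+\mathcal L^{c_1,h}\ell-C^P\ge-\iota.$$
A subscript $i$ will denote evaluation at $(P_i,c_i,h)$, and we write $N=N_1$. By (H2) and Lemma A.1(b),
$$
\mathcal A^{c_1,h}f_1(P_1)-C_1^P\ge(\zeta_0-C\iota)N.\tag{B.5}
$$

The test function $F=\chi^{-1}(f_2-\psi)$ touches $w$ from below at $P_2$. So for any $c_2\in\mathcal C$ there is $h$ with $\mathcal A^{c_2,h}F(P_2)\le C_2^P+\iota$. The value $F(P_2)=w(P_2)$ is bounded, and $\kappa\ge\underline\kappa$. The chain rule and (A.1), applied to $-\chi$, give
$$
\mathcal A^{c_2,h}(f_2-\psi)\le\chi'(F)\,\mathcal A^{c_2,h}F-\zeta_1\mathcal E^{c_2,h}[f_2-\psi]\quad\text{at }P_2,
$$
for some $\zeta_1>0$. Let $\mathcal E=\mathcal E^{c_2,h}[f_2](P_2)$. Then $\mathcal E\le4\mathcal E^{c_2,h}[f_2-\psi]+4N_2/\zeta_0$. Since $|\chi'-1|\le3\varsigma$, (H2) yields
$$
\mathcal A^{c_2,h}f_2(P_2)-C_2^P\le\iota-\zeta_2\mathcal E,\qquad\zeta_2>0.\tag{B.6}
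$$

Let $\mathfrak D$ be the left side of (B.5) minus that of (B.6). For small $\iota$ we have shown that **for every $c_2\in\mathcal C$ there is $h$ with**
$$
\mathfrak D\ge\zeta(N+\mathcal E).\tag{B.7}
$$
Here $\zeta>0$ does not depend on $\epsilon,\delta,\iota$ or the controls. We now fix $\delta$ so small that $2\|k\|_\infty\varphi(\bar p_1-\bar p_2)\le\zeta/4$ for all $\epsilon\le\delta$.

Constants $M,R\ge1$ are chosen below, independently of $\epsilon$ and $\iota$. We write $o(1)$ for a quantity that tends to $0$ when $\iota\to0$ and then $\epsilon\to0$, uniformly in the controls.

**Step 3. Decomposition.** We shall take $c_2=(z,u_2,\gamma_2)$ with $u_2=u_1\mathbf 1_{B^c}$, where $B$ is either empty or $\{|u_1|>M\}$. In both cases $\nu(B)\le N/M$. Put $j_i=(\beta_i,u_i)$, $q_i=\partial_yf_i(P_i)$ and
$$
\mathsf d_i=k_iy_i+C_i^A+r_i-z\cdot\sigma_i\theta_i-\int_Eu_2(\kappa_i-1)d\nu .
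$$
Rearranging the generators gives $\mathfrak D=\mathfrak D_0+\mathfrak D_1+\mathfrak D_2+\mathfrak D_3$, where
$$
\begin{aligned}
\mathfrak D_0={}&\partial_tf_1-\partial_tf_2+b_{0,1}\cdot D_xf_1-b_{0,2}\cdot D_xf_2+\theta_1\cdot(\mathsf S_1^\top Df_1-\mathsf S_2^\top Df_2)\\
&+\tfrac12\mathrm{Tr}(\mathsf S_1\mathsf S_1^\top D^2f_1-\mathsf S_2\mathsf S_2^\top D^2f_2)+\int_{B^c}(\mathcal Rf_1-\mathcal Rf_2)\kappa_1\,d\nu\\
&+\int_{B^c}(Df_1\cdot j_1-Df_2\cdot j_2)(\kappa_1-1)d\nu+\int_B(D_xf_2\cdot\beta_2-D_xf_1\cdot\beta_1)d\nu,\\
\mathfrak D_1={}&(\theta_1-\theta_2)\cdot\mathsf S_2^\top Df_2+\int_{B^c}\Delta f_2\,(\kappa_1-\kappa_2)d\nu,\\
\mathfrak D_2={}&q_1\mathsf d_1-q_2\mathsf d_2+C_2^P-C_1^P,\\
\mathfrak D_3={}&\int_B\big[(\Delta f_1-q_1u_1)\kappa_1-\Delta f_2\,\kappa_2\big]d\nu .
\end{aligned}
$$
Apply Lemma B.1(b) to vanishing multiples of the columns of $\mathsf S_1,\mathsf S_2$, and to the jumps on $B^c$, where $u_1=u_2$. This bounds the second line of $\mathfrak D_0$ by
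$$
|\sigma_1-\sigma_2|^2\Big(\frac1\epsilon+\frac{|z|^2}\delta\Big)+\frac C\epsilon\|\beta_1-\beta_2\|_2^2+C\iota N.
$$
In the other terms of $\mathfrak D_0$, replace $Df_i$ by $\pi$. By Lemma B.1(a) and (3.2), these terms are at most
$$
CN\Big[\iota+|\pi_x|\big(|b_{0,1}-b_{0,2}|+|\sigma_1-\sigma_2|+\|\beta_1-\beta_2\|_2\big)+|\pi_y||\sigma_1-\sigma_2|\Big].
$$
As $\iota\to0$, both $t_1$ and $t_2$ tend to $\bar t$. The Lipschitz bounds in $x$ and Step 1 then give
$$\mathfrak D_0\le o(1)N.$$

**Step 4. Large controls: $N_0(c_1)>R$.** If $\mathcal C$ is bounded, choose $R$ so that this case cannot occur. Otherwise take $B=\{|u_1|>M\}$ and $\gamma_2=\gamma_0$. The two best responses may now be far apart. The constants below may depend on $\delta$, but not on $\epsilon$, $\iota$ or $R$. Only $C_M$ depends on $M$.

By (H3), $-q_2\in I$. Also $|q_2|\le2/\delta+1$ and $|q_1-q_2|\le2\iota$. So for small $\iota$, $-q_1$ lies in a fixed compact interval of positive slopes for which $\tilde v$ satisfies (S). The bound is uniform on this interval, since it holds at both endpoints. With (B.2) we obtain, on $B$,
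$$\Delta f_1-q_1u_1\le C(1+\rho^m).$$
Since $u_2=0$ on $B$, we also have $|\Delta f_2|\le C(1+\rho^m)$ there. Therefore
$$\mathfrak D_3\le C(1+N/M).$$

On $B^c$, (B.2) gives $|\Delta f_2|\le C_M(1+\rho^m)$. Hence $|\Delta f_2|\le C_M(1+\rho^m)\,\omega(\Delta f_2)^{1/2}$. The function $(1+\rho^m)(\kappa_1-\kappa_2)$ is bounded in $L^2(\nu)$, so the Cauchy–Schwarz inequality gives
$$\mathfrak D_1\le C_M\sqrt{\mathcal E}.$$

In $\mathfrak D_2$ we have $k=0$ and $q_1r_1\le0$. Because $\gamma_0$ is fixed, the other terms, including $q_2r_2$, are bounded by $C(1+|z|+\|u_2\|_2)$. Since $\|u_2\|_2^2\le MN$,
$$\mathfrak D_2\le C_M\sqrt N.$$

Altogether,
$$\mathfrak D\le(o(1)+C/M)N+C_M\sqrt{N+\mathcal E}.$$
Choose $M$ with $C/M\le\zeta/4$, and then $R$ with $C_M\le\zeta\sqrt R/4$. As $N>R$, this contradicts (B.7) for small $\epsilon$ and $\iota$.

**Step 5. Moderate controls: $N_0(c_1)\le R$.** Take $B=\emptyset$. By Assumption 3.1, the distance between $\hat a_1$ and $\hat a_2$ is $o(1)$. So are $|\theta_1-\theta_2|$, $\|\kappa_1-\kappa_2\|_{\mathcal U}$ and the differences of the costs. Thus $\mathfrak D_3=0$ and, by (3.2), $\mathfrak D_1\le o(1)(1+\mathcal E)$.

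If $\mathcal C$ is bounded, take $\gamma_2=\gamma_1$, so that $|r_1-r_2|=o(1)$. Otherwise use Assumption 4.2(3) to choose $\gamma_2$ with $r_2\le r_1+o(1)$ for every $h$, and recall that $q_2<0$. In both cases
$$q_1r_1-q_2r_2\le2\iota r_1+o(1)\le o(1)N.$$
By the choice of $\delta$, $q_1k_1y_1-q_2k_2y_2\le\zeta/4+o(1)$. The other terms of $\mathfrak D_2$ are $o(1)$. Hence $\mathfrak D\le\zeta/4+o(1)(N+\mathcal E)$. Since $N\ge1$, this again contradicts (B.7). ∎

## Appendix C. Proof of Proposition 4.4

**Step 1. Comparison.** Take a Lyapunov function $\mathsf L(t,p)$ that grows strictly faster than polynomial bounds for $|v|$ and $|w|$, and that satisfies $\mathsf L\ge1+3|C^P|+2\langle w\rangle$. Then $\psi=\varsigma\mathsf L$ satisfies (H1) and (H2). At time $T$,
$$\tilde v-\tilde w\le3\varsigma\langle w\rangle-2\varsigma\mathsf L\le0.$$
Apply Proposition B.2 and let $\varsigma\to0$.

**Step 2. Stochastic semisolutions.** Put
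$$J_\tau(\mathbf c,\eta)=\mathbb E^{\mathbf c,\eta}\Big[g(\Xi_T)-\int_\tau^TC^Pds\,\Big|\,\mathcal F_\tau\Big].$$
Consider the following two classes of continuous functions $w$ of polynomial growth.

- $w\in\mathcal V^-$ if, for each $t$ and each rule $\tau$, there is an elementary contract $\tilde{\mathbf c}$ starting at $\tau$ with $w(\tau,\Xi_\tau)\le J_\tau(\mathbf c\otimes_\tau\tilde{\mathbf c},\eta)$ for all $p,\mathbf c,\eta$. Here $\otimes_\tau$ denotes concatenation at $\tau$.
- $w\in\mathcal V^+$ if, for all $t,p,\mathbf c,\eta$ and each stopping time $\tau\in[t,T]$, there is $\tilde\eta$, equal to $\eta$ up to $\tau$, with $w(\tau,\Xi_\tau)\ge J_\tau(\mathbf c,\tilde\eta)$.

Taking $\tau=t$ gives
$$v^-:=\sup\mathcal V^-\le V\le v^+:=\inf\mathcal V^+.$$
The class $\mathcal V^-$ is stable under maxima: at $\tau$, follow the contract attached to the larger function. By pathwise uniqueness, $J_\tau$ is computed separately on the two events. In the same way $\mathcal V^+$ is stable under minima.

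Let $\phi^-\le g\le\phi^+$ be polynomials. For a large Lyapunov function $\mathsf L$, Itô's formula shows that $\phi^\pm\pm(T-t)\mathsf L\in\mathcal V^\pm$. We can take $\phi^\pm$ arbitrarily close to $g$ at any given point. So $v^\pm$ have polynomial growth and equal $g$ at $T$. Also $v^-$ is lower semicontinuous and $v^+$ is upper semicontinuous.

**Step 3. $v^-$ is a supersolution.** Suppose that $\phi$ touches $v^-$ from below at $P_0$, with $t_0<T$ and $\partial_t\phi+\mathcal Q[\phi]>0$ there. Let $\phi_1=\phi-\epsilon|P-P_0|^{2m}$, with $m$ large and $\epsilon$ small. By Lemma A.1(c), there are $c\in\mathcal C$ and a relatively open ball $\mathsf B$ around $P_0$, away from $T$, such that
$$\mathcal A^{c,h}\phi_1\ge C^P\quad\text{on }\overline{\mathsf B},\text{ for all }h.$$
Outside $\mathsf B$ we have $\phi_1<v^-$. Outside a compact set, a fixed member of $\mathcal V^-$ exceeds $\phi_1+1$. A finite cover and stability under maxima give $w\in\mathcal V^-$ and $s>0$ with $\phi_1+s\le w$ outside $\mathsf B$.

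We claim that $w_1=w\vee(\phi_1+s)$ belongs to $\mathcal V^-$. Fix a rule $\tau$. Where $w_1=w$ at time $\tau$, set $\tau_1=\tau$. Elsewhere, let $\tau_1$ be the first time after $\tau$ at which the space-time path or its left limit lies outside $\mathsf B$. This is a stopping rule. On the latter event, quasi-left-continuity gives $(\tau_1,\Xi_{\tau_1})\notin\mathsf B$ almost surely.

Use $c$ on $(\tau,\tau_1]$, and then the contract attached to $w$ at $\tau_1$. Itô's formula and the tower property give
$$
w_1(\tau,\Xi_\tau)\le\mathbb E\Big[w(\tau_1,\Xi_{\tau_1})-\int_\tau^{\tau_1}C^Pds\,\Big|\,\mathcal F_\tau\Big]\le J_\tau .
$$
This proves the claim, which contradicts $w_1(P_0)>v^-(P_0)$.

**Step 4. $v^+$ is a subsolution.** Suppose that $\phi$ touches $v^+$ from above at $P_0$, with $t_0<T$ and $\partial_t\phi+\mathcal Q[\phi]<0$ there. Let $\phi_1=\phi+\epsilon|P-P_0|^{2m}$. By Lemma A.1(c), there are a ball $\mathsf B$ and a map $\hat h:\mathcal C\to H$ such that
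$$\mathcal A^{c,\hat h(c)}\phi_1\le C^P\quad\text{on }\overline{\mathsf B},\text{ for all }c.$$
As in Step 3, there are $w\in\mathcal V^+$ and $s>0$ with $w\le\phi_1-s$ outside $\mathsf B$.

Fix $\mathbf c,\eta,\tau$. After $\tau$, let Nature play $\hat h(c_i)$ while the principal uses $c_i$. This process is built by induction over the intervals of $\mathbf c$. It is predictable because each $c_i$ takes finitely many values. Define $\tau_1$ as in Step 3, now with $w_1=w\wedge(\phi_1-s)$. After $\tau_1$, use the response attached to $w$.

The inequalities of Step 3 hold in reverse, so $w_1\in\mathcal V^+$. This contradicts $w_1(P_0)<v^+(P_0)$.

Step 1 now gives $v^+\le v^-$. Hence $V=v^-=v^+$, and uniqueness also follows from Step 1. ∎

## Appendix D. Proof of Theorem 4.5

Let $\bar\Phi(y)=\Phi(y^+)-\Phi(0)$ and $\Upsilon(y)=|y|+\bar\Phi(y)$. We use an inequality of the type in Brezis and Lieb (1983). For $0<\epsilon<1/2$, convexity gives
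$$
|\Phi(y+s)-\Phi(y)|\le\bar\Phi(y^++|s|)-\bar\Phi(y^+)\le\epsilon\bar\Phi(2y^+)+\epsilon\bar\Phi(|s|/\epsilon).
$$
By Assumption 4.2(2), it follows that for every $\epsilon>0$,
$$
|\Phi(y+s)-\Phi(y)|\le\epsilon\Upsilon(y)+C_\epsilon\langle s\rangle^m.\tag{D.1}
$$
The exponents $m$ in (D.1)–(D.3) do not depend on $\epsilon$.

**Step 1. A lower bound on $w$.** The function $w$ is also a supersolution for the control set $\{c_0\}$. So $w\ge V_{\{c_0\}}$ by Proposition 4.4. Under $c_0$ we have $|Y_T-y|\le C\sup_s\langle X_s\rangle^m$. By (D.1) and the moment bounds,
$$
w\ge-\Phi(y)-\epsilon\Upsilon(y)-C_\epsilon\langle x\rangle^m.\tag{D.2}
$$

**Step 2. An upper bound on $v$.** Take a Lyapunov function
$$\mathsf L_0(t,x)\ge1+|F^P|+|C^P|+2|F^A|+2|C^A|.$$
Fix $\lambda\in\Lambda$ and $\epsilon_0>0$ with $\lambda\pm2\epsilon_0\in\Lambda$. Let $\mathsf L_1(t,x)\ge1$ be a Lyapunov function growing strictly faster than the bounds (S) at $\lambda\pm2\epsilon_0$. For $0<\epsilon\le\epsilon_0$, put
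$$
\phi=\max_\pm\Phi^*(\lambda\pm\epsilon)-\lambda y-\epsilon\langle y\rangle+(1+\lambda)\mathsf L_0+\epsilon\mathsf L_1 .
$$
Then $\phi(T,\cdot)\ge g$, and $v-\phi\to-\infty$ at infinity by (S).

By Lemma A.1(d), on each compact set $\mathcal A^{c,h}\phi-C^P\le-\zeta N$ for some $\zeta>0$. By Lemma A.1(b), $\partial_t\phi+\overline{\mathcal Q}[\phi]<0$ everywhere. So $v-\phi$ cannot have a positive maximum, and $v\le\phi$.

Let $\epsilon\to0$ and minimize over $\lambda$ using (4.3). This gives $v\le\mathsf L_0-\Phi(y-\mathsf L_0)$. By (D.1), for every $\epsilon>0$,
$$
v\le-\Phi(y)+\epsilon\Upsilon(y)+C_\epsilon\langle x\rangle^m.\tag{D.3}
$$

**Step 3. For $t<T$, $w$ is concave in $y$, with slopes in $[-\lambda_+,-\lambda_-]$.** Suppose that $w(t_0,x_0,\cdot)$ is not concave. Then there are a compact interval and a polynomial $\phi(y)$ with $\phi''>0$ such that $w(t_0,x_0,\cdot)-\phi$ attains its minimum on the interval only at interior points.

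For large $i$, lower semicontinuity shows that
$$w-\phi+i(|t-t_0|^2+|x-x_0|^2)$$
has a local minimum with $t<T$. As $w$ has polynomial growth, a cutoff produces a test function that touches $w$ from below at that point and has $\partial_{yy}>0$ there. By Proposition 4.8(a), whose proof is a direct computation, this contradicts the supersolution property.

The bounds on the slopes follow from concavity and (D.2), by letting $y\to\pm\infty$ and then $\epsilon\to0$.

**Step 4. The hypotheses of Proposition B.2.** Fix $\lambda_1<\lambda_2$ in $\Lambda$, and let
$$\Psi(y)=\tfrac12(\lambda_1+\lambda_2)y+\tfrac12(\lambda_2-\lambda_1)\langle y\rangle.$$
Its slopes lie between $\lambda_1$ and $\lambda_2$, so $\Phi-\Psi\ge\zeta\Upsilon-C$ for some $\zeta>0$. Take
$$\psi=\varsigma(\mathsf L-\Psi),$$
where $\varsigma$ is small and $\mathsf L(t,x)$ is a large Lyapunov function independent of $\varsigma$. We require $\mathsf L$ to have degree larger than the exponents in (D.2) and (D.3), and to satisfy $\mathsf L\ge1+2\lambda_2|C^A|+3|C^P|$.

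*Condition (H1).* Apply (D.1)–(D.3) with $\epsilon=\varsigma^2$, and use $|\Phi|\le C(1+\Upsilon)$. For $|y_1-y_2|\le5$ we get
$$
\tilde v(P_1)-\tilde w(P_2)\le-2\varsigma(\Phi-\Psi)(y_1)+C\varsigma^2\Upsilon(y_1)+\sum_{i=1,2}\big(C_\varsigma\langle x_i\rangle^m-\varsigma\mathsf L(t_i,x_i)\big),
$$
with $C$ independent of $\varsigma$. For small $\varsigma$, the right side tends to $-\infty$.

*Condition (H2).* The first inequality follows from Lemma A.1(a) and (d). The second holds because $|\Delta\psi|\le C(|u|+\rho+\rho^m)$ on compact sets.

*Condition (H3).* If $f$ touches $\tilde w$ from below, then $\chi^{-1}(f-\psi)$ touches $w$ from below. By Step 3, at the touching point $-\partial_yf$ lies in
$$
I=\big[(1-2\varsigma-\varsigma^2)\lambda_-+\varsigma\lambda_1,\ (1-2\varsigma+\varsigma^2)\lambda_++\varsigma\lambda_2\big]\cap\mathbb R\subset(0,\infty).
$$
Moreover,
$$\tilde v+\lambda y\le C+\max_{i=1,2}\{v+(\lambda+\varsigma\lambda_i)y\}.$$
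So $\tilde v$ satisfies (S) on the open interval $(\Lambda-\varsigma\lambda_1)\cap(\Lambda-\varsigma\lambda_2)$. This interval contains $I$ for small $\varsigma$.

*Terminal inequality.* Since $v\le g\le w$ at time $T$, we have there
$$
\tilde v-\tilde w\le\varsigma\big[2(g+\Psi)+\varsigma\langle g\rangle-2\mathsf L\big].
$$
By (D.1), $g+\Psi\le-\frac\zeta2\Upsilon+C\langle x\rangle^m$ and $\langle g\rangle\le C(\Upsilon+\langle x\rangle^m)$. So the bracket is nonpositive for large $\mathsf L$ and small $\varsigma$.

Proposition B.2 now gives $v-\chi(w)\le2\varsigma(\mathsf L-\Psi)$ on $\mathcal O$. Letting $\varsigma\to0$ yields $v\le w$. ∎
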